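# On the minimax risk for the volatility of the stochastic heat equation with an unknown initial condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic heat equation on the real line, with known diffusivity $\vartheta$ and a bounded but unknown initial condition, is observed over $n$ time steps at $m\ge n$ sites. We determine how large $m$ can be before the rate $\sqrt{mn}$ of Bibinger and Trabs [3] is lost for every estimator of the volatility $\sigma^2$. For a fixed horizon $T$ and equidistant sites with fixed spacing $\delta$, let $\log m\sim\lambda\cdot 2\pi^2\vartheta Tn^2/(3\delta^2)$. The rate is attainable in mean square if and only if $\lambda<1$, and the optimal asymptotic variance is then $2\sigma^4/(1-\lambda^{1/3})$. For $1\le\lambda<\infty$ we find the exponential order of the minimax risk, which has a second transition at $\lambda=3$. The results do not change if the initial condition is analytic and bounded in a strip. We also give bounds for arbitrary separated sites.

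## 1 Introduction and main results

A stochastic partial differential equation (SPDE) is often fitted to a few snapshots of a large spatial region. One then hopes that averaging over space compensates for the short time series. Every additional site, however, also brings in a new piece of the initial state, which is usually unknown.

Cialenco and Huang [6], Bibinger and Trabs [4] and Chong [5] proved central limit theorems for power variations of discretely observed parabolic SPDEs. On a bounded interval with a stationary initial condition, Hildebrandt and Trabs [9] used space-time increments to estimate one parameter at the rate $\sqrt{mn}$ from $n$ time steps and $m$ sites. They also proved lower bounds for the joint estimation of diffusivity and volatility. On the real line, Bibinger and Trabs [3] obtained the rate $\sqrt{mn}$ for spatially averaged power variations, assuming only that the grid is finer in time than in space. They point out that $m$ may exceed $n$, and that their zero initial condition can be replaced by a sufficiently regular one. To our knowledge, no lower bound is available for this sampling scheme in which the initial condition is a nuisance parameter.

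This note determines how far these two remarks can be combined. We study the *stochastic heat equation*
$$
\partial_tX_t(x)=\frac\vartheta2\,\partial_{xx}X_t(x)+\sigma\dot W(t,x),\qquad X_0=\xi,\qquad t>0,\ x\in\mathbb R,
$$
driven by space-time white noise. The diffusivity $\vartheta>0$ is known, and $\sigma^2\in[s_0,s_1]$ with $0<s_0<s_1$. Write $G(t,x)=(2\pi\vartheta t)^{-1/2}e^{-x^2/(2\vartheta t)}$ and $P_t\xi=G(t,\cdot)*\xi$. The mild solution is
$$
X_t(x)=P_t\xi(x)+\sigma U_t(x),\qquad U_t(x)=\int_0^t\!\!\int_{\mathbb R}G(t-s,x-y)\,\dot W(ds,dy).
$$
We observe $X_{t_i}(x_k)$ at the times $t_i=i\Delta$, $i=0,\dots,n$, and the sites $x_1<\dots<x_m$. Put $T=n\Delta$. The sites and the numbers $m,\Delta,\delta$ may depend on $n$, and we assume that, as $n\to\infty$,
$$
x_{k+1}-x_k\ge\delta,\qquad \Delta/\delta^2\to0,\qquad \delta=O(1),\qquad 1/T=O(1),\qquad m\ge n. \tag{A}
$$
The first two conditions are those of [3].

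The initial condition ranges over a class $\Xi$ of measurable real functions. We assume that, for some fixed $R,R'>0$,

* every $\xi\in\Xi$ satisfies $\sup_{\mathbb R}|\xi|\le R'$;
* $\Xi$ contains every entire function that is real on $\mathbb R$ and bounded by $R$ on the strip $|\operatorname{Im}x|\le1$.

By Cauchy's estimates, every ball of $C_b^k(\mathbb R)$ centred at zero is such a class. We study the minimax risk
$$
\mathcal R_n=\inf_{\hat\sigma^2}\ \sup_{\sigma^2\in[s_0,s_1],\ \xi\in\Xi}\mathbb E\Big[\Big(\frac{\hat\sigma^2}{\sigma^2}-1\Big)^2\Big].
$$

All upper bounds use one family of estimators. Let $Y=(X_{t_i}(x_k))_{1\le i\le n,\,1\le k\le m}$ and define the $mn\times mn$ matrices
$$
\Sigma_{(i,k),(j,l)}=\frac12\int_{|t_i-t_j|}^{t_i+t_j}G(t,x_k-x_l)\,dt,\qquad A_{(i,k),(j,l)}=G(t_i+t_j,x_k-x_l).
$$
The first is the covariance matrix of $U$ on the grid. Let the columns of $Q$ be orthonormal eigenvectors of $A$ for its $D$ smallest eigenvalues, and set
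$$
\hat\sigma_D^2=\frac1D\,Y^\top Q\,(Q^\top\Sigma Q)^{-1}Q^\top Y .
$$
The relevant scale for $\log m$ is
$$
\Gamma=\Gamma_n=\frac{2\pi^2\vartheta}{3}\,\frac{n^2T}{\delta^2}.
$$

**Theorem 1.** *Assume (A), let $x_k=k\delta$, and suppose that $(\log m)/\Gamma\to\lambda\in[0,\infty)$.*

*(i) If $\lambda<1$, then*
$$
mn\,\mathcal R_n\longrightarrow\frac{2}{1-\lambda^{1/3}} .
$$
*For a suitable deterministic $D=D_n$, the estimator $\hat\sigma^2_D$ attains this limit. For every $\sigma^2$ and every sequence of initial conditions in $\Xi$, it satisfies*
$$
\sqrt{mn}\,\big(\hat\sigma_D^2-\sigma^2\big)\overset{d}{\longrightarrow}\mathcal N\Big(0,\frac{2\sigma^4}{1-\lambda^{1/3}}\Big).
$$

*(ii) If $\lambda\ge1$, then $mn\,\mathcal R_n\to\infty$ and*
$$
\mathcal R_n=\exp\big(-(1+h^3+o(1))\,\Gamma\big),\qquad\text{where } h\in[0,1]\text{ solves }\ 1+\tfrac32h^2+\tfrac12h^3=\min(\lambda,3).
$$

With a known initial condition the optimal variance is $2\sigma^4$. Thus not knowing $\xi$ costs nothing to first order when $\log m=o(\Gamma)$, and it costs the fraction $\lambda^{1/3}$ of the data when $0<\lambda<1$. Beyond the critical value there are two further phases. On $[1,3]$ the exponent $1+h^3$ is a convex function of $\lambda$, whose slope increases from $0$ to $2/3$. For all finite $\lambda\ge3$ the exponent equals $2$.

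The second result concerns sites that need not be equidistant.

**Theorem 2.** *Assume (A) and put $c_*=8\log(1+\sqrt2)$.*

*(a) There is a constant $C$ such that $\mathcal R_n\ge e^{-C\Gamma}(\log m)^{-2}$ for all large $n$ and every choice of the sites.*

*(b) For every $K$ there is $c>0$ such that $\mathcal R_n=O(1/(mn))$ whenever $x_m-x_1\le Km\delta$ and $\log m\le c\Gamma$.*

*(c) If $\limsup(\log m)/n<c_*$, then $\mathcal R_n=O(1/(mn))$ for every choice of the sites. If $\liminf(\log m)/n>c_*$ and $\min_k(x_{k+1}-x_k)^2/(nT)\to\infty$, then $mn\,\mathcal R_n\to\infty$.*

So the critical value of $\log m$ has order $\Gamma$ whenever the mean gap is comparable to $\delta$. The constants in (a) and (b) do not match. For very distant sites the critical number drops to $m=(1+\sqrt2)^{(8+o(1))n}$. All lower bounds hold a fortiori for estimating $\sigma^2/\sqrt\vartheta$ with $\vartheta$ unknown, whereas the upper bounds use the value of $\vartheta$.

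The quadratic variation $\bar V^2_{n,m}$ of [3] loses the rate much earlier. For $\xi=0$, Proposition 2 of [3] gives
$$
\mathbb E\big[\bar V_{n,m}^2\big]=\sqrt{\frac2{\pi\vartheta}}\,\sigma^2\Big(1+\frac1{2n}\sum_{i=1}^n\big(\sqrt{2i}-2\sqrt{2i-1}+\sqrt{2i-2}\big)\Big).
$$
The sum has a negative limit. Hence the centring in Theorem 1 of [3] must be replaced by the exact mean unless $m=o(n)$. For fixed $T$ and $\delta$ and $x_k=k\delta$, the initial condition $\cos(2\pi x/\delta)$ adds a further bias of exact order $n^{-3/2}$, which dominates the fluctuations once $m/n^3\to\infty$.

Several ingredients of the proofs are known from other problems. The estimator is an approximate form of the error contrasts of Patterson and Thompson [12]. Hiding part of a variance in a random mean is a standard device for lower bounds, see Wang et al. [13]. In work on dynamical sampling, Lu and Vetterli [11] and Aldroubi et al. [1, 2] reduce a heat flow sampled on a lattice to Vandermonde-type systems, and note that these degenerate at exceptional frequencies. Here we need their singular values on an exponential scale, also at exponentially small distances from those frequencies. This is the origin of the phase $1<\lambda<3$. The number $1+\sqrt2$ arises as it does for the smallest eigenvalue of the Hilbert matrix, see Widom and Wilf [14].

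## 2 Asymptotic analysis of the minimax risk

The constants $c,C>0$ may depend on $\vartheta,s_0,s_1,R,R'$ and the bounds in (A). All estimates are meant for large $n$. We write $|\cdot|$ for the Euclidean norm, also of the coefficient vector of a polynomial, and $\|\cdot\|$ for the operator norm. Put
$$
a=\frac{\pi^2\vartheta\Delta}{2\delta^2},\qquad z(\omega)=e^{-a\omega^2},\qquad b=\lceil\sqrt n\log m\rceil .
$$
One time step of the heat flow multiplies a wave of frequency $\pi\omega/\delta$ by $z(\omega)$. Assumption (A) yields $c/n\le\Delta\le\delta^2\le C$, $b=o(m)$ and
$$
\frac cn\le a\le1,\qquad \Gamma=\frac43an^3\ge cn^2,\qquad an^2+n\log n+\frac n\delta=o(\Gamma). \tag{1}
$$
A quantity is called *negligible* if it is $O(m^{-N})$ for every $N$. The entries of $A$ and $\Sigma$ are at most $n^Ce^{-(x_k-x_l)^2/(4\vartheta T)}$, and $b^2\delta^2/T\ge(\log m)^2$. Hence the total contribution of all pairs of sites at distance at least $b\delta$ is negligible.

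The following lemma is proved in Section 3.

**Lemma 3.** *For any number of $\delta$-separated sites, the eigenvalues of $\Sigma$ lie in $[n^{-C},n^C]$.*

It reduces upper bounds to counting small eigenvalues of $A$.

**Corollary 4.** *Suppose that $A$ has at least $D$ eigenvalues not exceeding $\gamma$. Then $D\hat\sigma_D^2/\sigma^2$ has a noncentral $\chi^2_D$ distribution. Uniformly in $\sigma^2$ and $\xi\in\Xi$, its noncentrality $\Lambda$ is at most $n^Cm\gamma\log m$ plus a negligible term, and*
$$
\mathbb E\Big[\Big(\frac{\hat\sigma_D^2}{\sigma^2}-1\Big)^2\Big]=\frac2D+\frac{4\Lambda+\Lambda^2}{D^2}. \tag{2}
$$

*Proof.* Let $S\xi=(P_{t_i}\xi(x_k))_{i\ge1,k}$. Then $Q^\top Y\sim\mathcal N(Q^\top S\xi,\sigma^2Q^\top\Sigma Q)$. This gives the distribution and (2), and Lemma 3 gives $\Lambda\le n^C|Q^\top S\xi|^2$.

As an operator on $L^2(\mathbb R)$, $S$ satisfies $SS^*=A$, so $\|Q^\top S\|^2\le\gamma$. Let $E$ be the set of points within distance $b\delta$ of a site. Then $|Q^\top S(\xi\mathbf 1_E)|^2\le2mb\delta R'^2\gamma$. The vector $S(\xi\mathbf 1_{E^c})$ is negligible by the Gaussian decay of $G$. $\square$

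Now let $x_k=k\delta$ and $M=m+b$. Extend the formulas for $A$ and $\Sigma$ to all $k,l\in\mathbb Z$, and put
$$
A^\circ_{(i,k),(j,l)}=\sum_{\nu\in\mathbb Z}A_{(i,k),(j,l+\nu M)},\qquad 1\le k,l\le M .
$$
Define $\Sigma^\circ$ in the same way. The submatrices of $A^\circ$ and $\Sigma^\circ$ with $k,l\le m$ differ negligibly from $A$ and $\Sigma$. By Cauchy's interlacing theorem,
$$
\begin{gathered}\text{if $A^\circ$ has $N$ eigenvalues not exceeding $\gamma$, then $A$ has at least $N-nb$}\\ \text{eigenvalues not exceeding $\gamma$ plus a negligible term.}\end{gathered} \tag{3}
$$

Write $\operatorname{cas}=\cos+\sin$ and $\mathcal K=\{2l/M:0\le l<M\}$. The vectors $M^{-1/2}(\operatorname{cas}(\pi\kappa k))_{k\le M}$, $\kappa\in\mathcal K$, form an orthonormal basis that diagonalises every symmetric circulant matrix. In this basis $A^\circ$ and $\Sigma^\circ$ split into $n\times n$ blocks $A_\kappa$ and $\Sigma_\kappa$. The bounds of Lemma 3 hold for $\Sigma_\kappa$ as well. To see this, test $\Sigma$ on vectors $(q_ie^{\mathrm i\pi\kappa k})_{i,k}$ and let the number of sites tend to infinity.

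Let $\omega_0\le\omega_1\le\dots$ be the absolute values of the elements of $\kappa+2\mathbb Z$, counted with multiplicity. Put $z_j=z(\omega_j)$ and $\eta_\kappa=\operatorname{dist}(\kappa,\mathbb Z)$. We identify $q\in\mathbb R^n$ with the polynomial $q(z)=\sum_{i=1}^nq_iz^i$. Poisson summation gives
$$
q^\top A_\kappa q=\frac1\delta\sum_{j\ge0}q(z_j)^2 . \tag{4}
$$
For nonempty $J\subset\{0,\dots,2n+1\}$, let $V_{\kappa,J}=(z_j^i)_{0\le i<|J|,\ j\in J}$ be the square Vandermonde matrix. Finally, let $\chi(h)=(3h^2-h^3)/2$. This is an increasing bijection of $[0,1]$, and
$$
\tfrac12(1+3h^2)-\chi(h)=\tfrac12(1+h^3),\qquad 1+\tfrac32h^2+\tfrac12h^3-\chi(h)=1+h^3 . \tag{5}
$$

The next two propositions are also proved in Section 3. Each part of the first one contains an estimate for the upper bound and a matching estimate for the lower bound.

**Proposition 5.** *The following hold with $o(\Gamma)$ uniform in $\kappa$, $r$ and $h$.*

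*(a) Let $r\in\{0,\dots,n\}$. Then $A_\kappa$ has at least $n-r$ eigenvalues not exceeding $\exp(-\frac12(r/n)^3\Gamma+o(\Gamma))$. If $\eta_\kappa\ge1/n$, there is a set $J$ with $|J|=r+1$ and*
$$\|V_{\kappa,J}^{-1}\|^2\le\exp\big(\tfrac12(r/n)^3\Gamma+o(\Gamma)\big).$$

*(b) Let $h\in[0,1]$. If $|\kappa-1|\le\frac12e^{-\chi(h)\Gamma}$, then $A_\kappa$ has an eigenvalue not exceeding $\exp(-\frac12(1+3h^2)\Gamma+o(\Gamma))$. If $\eta_\kappa\ge e^{-\chi(h)\Gamma}$, or if $h=1$, there is a set $J$ with $|J|=n+1$ and*
$$\|V_{\kappa,J}^{-1}\|^2\le\exp\big(\tfrac12(1+3h^2)\Gamma+o(\Gamma)\big).$$

**Proposition 6.** *Under (A), $\mathcal R_n\ge(2-o(1))/(mn)$. Under the assumptions of Theorem 1, choose for each $\kappa\in\mathcal K$ a set $J_\kappa\subset\{0,\dots,2n+1\}$ with $1\le|J_\kappa|\le n+1$, and put $D=\sum_\kappa(n+1-|J_\kappa|)$. If*
$$
\frac1{\sqrt D}\cdot\frac1M\sum_{\kappa\in\mathcal K}\|V_{\kappa,J_\kappa}^{-1}\|^2\le e^{-c\Gamma} \tag{6}
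$$
*for some fixed $c>0$, then $\mathcal R_n\ge(2-o(1))/D$.*

*Proof of Theorem 1.* **Upper bound in (i).** Fix $\rho\in(\lambda^{1/3},1)$ and let $r=\lceil\rho n\rceil$. By Proposition 5(a) and (3), Corollary 4 applies with
$$
D=M(n-r)-nb=mn(1-\rho+o(1)).
$$
Up to a negligible term, it gives
$$
\Lambda^2/D\le\exp\big((\lambda-\rho^3)\Gamma+o(\Gamma)\big)\to0 .
$$
By a diagonal argument we may let $\rho\downarrow\lambda^{1/3}$ so slowly that $\Lambda^2/D\to0$ still holds uniformly. Then $D\sim mn(1-\lambda^{1/3})$, and (2) gives the upper bound.

The variable $D\hat\sigma_D^2/\sigma^2$ has the law of $\sum_{j\le D}Z_j^2+2\sqrt\Lambda Z_1+\Lambda$ with independent standard normal $Z_j$. The last two terms are $o_{\mathbb P}(\sqrt D)$, and the central limit theorem follows.

**Lower bound in (i).** For $\lambda=0$, use the first assertion of Proposition 6. For any $\lambda>0$, fix $0<\rho<\min(1,\lambda^{1/3})$ and let $r=\lfloor\rho n\rfloor$. Take $J_\kappa$ from Proposition 5(a) if $\eta_\kappa\ge1/n$. For the remaining $O(M/n)$ frequencies take $J_\kappa=\{0\}$.

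Then $D=mn(1-\rho+o(1))$, and the left side of (6) is at most $\exp(\frac12(\rho^3-\lambda)\Gamma+o(\Gamma))$. Hence
$$
\liminf mn\,\mathcal R_n\ge\frac2{1-\rho}.
$$
Letting $\rho\uparrow\min(1,\lambda^{1/3})$ completes (i). It also shows that $mn\,\mathcal R_n\to\infty$ if $\lambda\ge1$.

**Upper bound in (ii).** Let $h$ be as in the theorem and put $\varphi=1+h^3$. By (5), $\lambda-\chi(h)\ge\varphi$, with equality if $\lambda\le3$.

There are $\frac12Me^{-\chi(h)\Gamma}+O(1)$ frequencies with $|\kappa-1|\le\frac12e^{-\chi(h)\Gamma}$. Each provides one small eigenvalue by Proposition 5(b). Since $nb=e^{o(\Gamma)}$, (3) and Corollary 4 give
$$
D=e^{(\lambda-\chi(h))\Gamma+o(\Gamma)},\qquad \frac\Lambda D\le\exp\Big(\big(\chi(h)-\tfrac12(1+3h^2)\big)\Gamma+o(\Gamma)\Big)=e^{-\varphi\Gamma/2+o(\Gamma)} .
$$
Now (2) yields $\mathcal R_n\le e^{-\varphi\Gamma+o(\Gamma)}$.

**Lower bound in (ii).** For $\lambda=1$, the bound $(2-o(1))/(mn)$ suffices. Let $\lambda>1$, so that $\lambda>\varphi$. Fix $\tau\in(0,\lambda-\varphi)$ and put $\eta_*=e^{-(\lambda-\varphi-\tau)\Gamma}$.

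If $\eta_\kappa<\eta_*$, take $J_\kappa=\{0\}$. Otherwise define $h_\kappa\in[0,1]$ by
$$
\chi(h_\kappa)=\min\big(1,\ \Gamma^{-1}\log(1/\eta_\kappa)\big),
$$
and take $J_\kappa$ from Proposition 5(b), applied with $h_\kappa$. We have $h_\kappa\le h$, because either $h=1$ or $\chi(h)=\lambda-\varphi$. By (5),
$$
\|V_{\kappa,J_\kappa}^{-1}\|^2\le\exp\Big(\big(\chi(h_\kappa)+\tfrac12(1+h_\kappa^3)\big)\Gamma+o(\Gamma)\Big)\le\eta_\kappa^{-1}e^{\varphi\Gamma/2+o(\Gamma)} .
$$
The nonzero values of $\eta_\kappa$ are multiples of $1/M$, and each is taken at most four times. Thus $M^{-1}\sum_{\eta_\kappa>0}\eta_\kappa^{-1}\le C\log M=e^{o(\Gamma)}$. Moreover,
$$
D=n\big(2M\eta_*+O(1)\big)=e^{(\varphi+\tau)\Gamma+o(\Gamma)} .
$$
The left side of (6) is therefore at most $e^{-\tau\Gamma/2+o(\Gamma)}$, and $\mathcal R_n\ge e^{-(\varphi+\tau)\Gamma+o(\Gamma)}$. Let $\tau\downarrow0$. $\square$

For general sites there is no block decomposition, and we use a single eigenvalue instead. Let $n_0=\lceil\sqrt n\rceil$, $u=n_0\Delta$ and
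$$
B_{(i,k),(j,l)}=G(2u+t_i+t_j,x_k-x_l),\qquad 0\le i,j\le n,\quad1\le k,l\le m .
$$
Plancherel's theorem gives
$$
v^\top Bv=\frac1{2\delta}\int_{\mathbb R}\Big|\sum_{i=0}^nz(\omega)^{n_0+i}f_i(\omega)\Big|^2d\omega,\qquad f_i(\omega)=\sum_{k=1}^mv_{ik}e^{\mathrm i\pi\omega x_k/\delta}. \tag{7}
$$
The same formula holds for $A$, with $n_0$ replaced by $0$ and the sum restricted to $i\ge1$. The following lemma is proved in Section 3.

**Lemma 7.** *If all eigenvalues of $B$ are at least $\mu\in(0,1]$, then $\mathcal R_n\ge\mu^2e^{-C\sqrt n}(\log m)^{-2}$.*

*Proof of Theorem 2.* (a) We look for an interval of frequencies on which one time index dominates the sum in (7). Let $N_i^2=\sum_kv_{ik}^2$. The exponents $\pi x_k/\delta$ have gaps of at least $\pi$. Ingham's inequalities [10] therefore give absolute constants $c_1,C_1>0$ such that
$$
c_1N_i\le\|f_i\|_{L^2(I)}\le C_1N_i\qquad\text{for every interval $I$ of length }4 .
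$$

Let $\beta=\beta_0an$ with a large constant $\beta_0$, and choose $i$ to maximise $N_ie^{\beta(n-i)^2}$. Then, for all $j$,
$$
N_j\le N_i\exp\big(2\beta(n-i)(j-i)-\beta(j-i)^2\big).
$$
Define $\Omega\ge0$ by $a\Omega^2=2\beta(n-i)$, so that $\Omega\le\sqrt{2\beta_0}\,n$. If $\beta_0$ is large, then on $I=[\Omega,\Omega+4]$,
$$
0\le a\omega^2-2\beta(n-i)\le a(8\Omega+16)\le\beta/2 .
$$
Hence $N_jz(\omega)^{j-i}\le N_ie^{-\beta|j-i|/2}$ on $I$. Since $an\ge c$, a further increase of $\beta_0$ ensures that
$$
\Big\|\sum_jz^{j-i}f_j\Big\|_{L^2(I)}\ge N_i\Big(c_1-C_1\sum_{l\ne0}e^{-\beta|l|/2}\Big)\ge\frac{c_1}2N_i .
$$
On $I$ we have $z^{n_0+i}\ge e^{-2na(\Omega+4)^2}\ge e^{-C\Gamma}$. Also $N_i\ge e^{-\beta n^2}\max_jN_j\ge e^{-C\Gamma}|v|$. Thus $v^\top Bv\ge e^{-C\Gamma}|v|^2$, and Lemma 7 applies.

(b) Periodise the heat kernel in space with period $L=(K+1)m\delta$. This changes $A$ negligibly. By Poisson summation, its quadratic form becomes
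$$
\frac1L\sum_{\nu\in\mathbb Z}\Big|\sum_{i,k}v_{ik}\,e^{-2\pi^2\vartheta t_i\nu^2/L^2}e^{2\pi\mathrm i\nu x_k/L}\Big|^2 .
$$
Require that $v_{ik}=0$ for $i<n/2$ and that the terms with $|\nu|\le mn/8$ vanish. This leaves a real subspace of dimension $D\ge mn/4-1$. On it the form is at most
$$
\frac{mn|v|^2}L\sum_{|\nu|>mn/8}e^{-2\pi^2\vartheta T\nu^2/L^2}\le m^Ce^{-c_K\Gamma}|v|^2
$$
with some $c_K>0$. If $\log m\le c\Gamma$ with $c$ small enough, then $\Lambda\to0$ in Corollary 4, and (2) proves the claim.

(c) Fix a small $\tau>0$ and let $r=n-\lceil\tau n\rceil$. With the Chebyshev polynomial $\mathsf T_r$, consider
$$
q(z)=z\,\mathsf T_r(2z-1)\,\tilde q(z),\qquad\deg\tilde q<n-r .
$$
We have $|q(z)|\le\sqrt n\,|q|$ on $[-1,1]$. Chebyshev's bound on the growth of a polynomial outside an interval gives
$$
\sup_{[0,1]}|\tilde q|\le\Big(\frac8\tau\Big)^{n-r}\sup_{[-1,-1+\tau]}|\tilde q|\le\Big(\frac8\tau\Big)^{n-r}\frac{\sqrt n\,|q|}{(1-\tau)\,\mathsf T_r(3-2\tau)}\le e^{-(c_*/4-\tau')n}|q| ,
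$$
where $\tau'\to0$ as $\tau\to0$. In the last step we used $\mathsf T_r(y)\ge\frac12(y+\sqrt{y^2-1})^r$ and $3+\sqrt8=e^{c_*/4}$.

By (7), the diagonal block of $A$ belonging to one site has quadratic form at most $n^C\sup_{[0,1]}|\tilde q|^2$ at $q$. Now choose such a polynomial at every site. Blocks with $|k-l|\le b$ are bounded by diagonal blocks through the Cauchy–Schwarz inequality, and the other blocks are negligible. So Corollary 4 applies with $D=m(n-r)$ and, up to a negligible term,
$$
\gamma=(2b+1)\,n^Ce^{-(c_*/2-2\tau')n}.
$$
If $\limsup(\log m)/n<c_*-4\tau'$, then $\Lambda^2/D\to0$. This proves the first assertion.

Under the gap condition of the second assertion, the part of $B$ with $k\ne l$ has norm $O(e^{-C'n})$ for every $C'$. Consider a diagonal block. For $q(z)=\sum_{i=0}^nq_iz^i$, put $p=z^{n_0}q$ and $N=n+n_0$. Since $|z'(\omega)|\le1$, formula (7) bounds its quadratic form below by $\delta^{-1}\int_0^1p^2$.

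Expansion in Legendre polynomials gives $\sup_{[0,1]}|p|^2\le(N+1)^2\int_0^1p^2$. By Bernstein's inequality, $|p(w)|\le(3+\sqrt8)^N\sup_{[0,1]}|p|$ on the filled ellipse $|w|+|w-1|\le3$, which contains the unit circle. Hence Parseval's identity yields
$$
|q|^2\le(N+1)^2e^{c_*N/2}\int_0^1p^2 .
$$
Lemma 7 now applies with $\mu=e^{-c_*n/2-o(n)}$. We obtain $mn\,\mathcal R_n\ge m(\log m)^{-2}e^{-c_*n-o(n)}\to\infty$. $\square$

## 3 Remaining proofs

Both lower bounds use a Gaussian initial condition, which has to lie in $\Xi$ with high probability. Let $\xi$ be a finite linear combination of entire functions, real on $\mathbb R$, with centred jointly Gaussian real coefficients. For $j\in\mathbb Z$ put
$$
I_j=\int_{j-1}^{j+2}\int_{-2}^2|\xi(x+\mathrm iy)|^2\,dy\,dx,\qquad v_j=\mathbb E[I_j].
$$
By the mean value inequality, $\pi|\xi|^2\le I_j$ on $[j,j+1]+\mathrm i[-1,1]$. The variable $I_j/v_j$ is a convex combination of $\chi^2_1$ variables, so $\mathbb E[e^{I_j/(4v_j)}]\le\sqrt2$ by convexity. Markov's inequality yields
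$$
\mathbb P\Big(\sup_{|\operatorname{Im}x|\le1}|\xi(x)|>R\Big)\le2\sum_je^{-R^2/(2v_j)} . \tag{8}
$$
If $\xi$ is periodic, it suffices to sum over indices $j$ whose intervals cover one period.

### 3.1 Proof of Lemma 3

The row sums of $\Sigma$ are at most $Cn\sqrt T(1+\sqrt T/\delta)\le n^C$. This gives the upper bound.

For the lower bound, take $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\psi(0)=1$. For $v\in\mathbb R^{mn}$ put
$$
w(t,x)=\sum_{i,k}v_{ik}\,\psi\Big(\frac t\Delta-i\Big)\psi\Big(\frac{x-x_k}\delta\Big),\qquad f=\partial_tw-\frac\vartheta2\partial_{xx}w .
$$
The summands have disjoint supports, so $\|f\|_{L^2}^2\le C\Delta\delta(\Delta^{-2}+\delta^{-4})|v|^2\le n^C|v|^2$. By Duhamel's formula, $w(t,x)=\int_0^t\int G(t-s,x-y)f(s,y)\,dy\,ds$. The Cauchy–Schwarz inequality and the Itô isometry now give
$$
|v|^2=\sum_{i,k}v_{ik}\,w(t_i,x_k)\le(v^\top\Sigma v)^{1/2}\|f\|_{L^2}. \qquad\square
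$$

### 3.2 Proof of Proposition 5

Write $\eta=\eta_\kappa$ and $\kappa'=\operatorname{dist}(\kappa,2\mathbb Z)$. Then $\omega_j=j+\kappa'$ for even $j$, and $\omega_j=j+1-\kappa'$ for odd $j$. In particular $j\le\omega_j\le j+1$, and the gaps between consecutive $\omega_j$ alternate between $2\eta$ and $2-2\eta\ge1$.

For integers $d,g\ge0$ with $d+g\le n+1$, consider the set of $d+g$ indices
$$
J=\{0,1,\dots,d-1\}\cup\{d+1,d+3,\dots,d+2g-1\}.
$$
Define $E_1$ and $E_2$ by $\prod_{j\in J}z_j=e^{-E_1}$ and $\prod_{j\in J}\max(z_j,z_d)=e^{-E_2}$. Summing the squares of the $\omega_j$ gives
$$
E_1=\frac a6\big(d^3+(d+2g)^3\big)+O(an^2),\qquad E_2=a\Big(\frac{d^3}3+gd^2\Big)+O(an^2).
$$
We need two cases. If $g=0$ and $d=r+O(1)$, then by (1)
$$
2E_1=2E_2=\tfrac12(r/n)^3\Gamma+o(\Gamma). \tag{9}
$$
If $g=hn+O(1)$ and $d=(1-h)n+O(1)$, then
$$
2E_1=\tfrac12(1+3h^2)\Gamma+o(\Gamma),\qquad E_1-E_2=\chi(h)\Gamma+o(\Gamma). \tag{10}
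$$

*Small eigenvalues.* Let $p(z)=z\prod_{j\in J}(z-z_j)$. It vanishes at $z_l$ for $l\in J$, and
$$
|p(z_l)|\le z_le^{-E_1}\qquad\text{for }l\ge d+2g . \tag{11}
$$
Note also that $\sum_lz_l^2\le1+a^{-1/2}\le Cn$.

For (a), take $d=r$ and $g=0$. The polynomials $q=p\tilde q$ with $\deg\tilde q<n-r$ form a space of dimension $n-r$. Let $\mathsf M$ denote the Mahler measure, that is, the geometric mean of the modulus on the unit circle. It is multiplicative, and $\mathsf M(p)=1$ since $p$ is monic with roots in $[0,1]$. The inequalities of Mahler and Landau give
$$
\sup_{[0,1]}|\tilde q|\le\sum_i|\tilde q_i|\le2^n\mathsf M(\tilde q)=2^n\mathsf M(q)\le2^n|q| .
$$
By (4) and (11), $q^\top A_\kappa q\le n^C4^ne^{-2E_1}|q|^2$. The claim follows from (9).

For (b), take an even $d=(1-h)n+O(1)$ in $[0,n-1]$ and $g=n-1-d$. Then $p$ is monic of degree $n$, so $|p|\ge1$. The indices outside $J$ that are not covered by (11) are $l=d,d+2,\dots,d+2g-2$.

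For these $l$ we have $l+1\in J$. Moreover $\omega_{l+1}-\omega_l=2\eta$, because $l$ is even and $|\kappa-1|\le\frac12$. Hence $|z_l-z_{l+1}|\le Cn\eta z_l$. Bounding each other factor $|z_l-z_j|$ by $\max(z_j,z_d)$, we obtain
$$
|p(z_l)|\le Cn\,\eta\,z_l\,e^{-E_2}.
$$
Since $\eta\le e^{-\chi(h)\Gamma}$, it follows from (4), (10) and (11) that $p^\top A_\kappa p\le e^{-2E_1+o(\Gamma)}$. This is the claim.

*Inverse Vandermonde matrices.* We use the explicit form of the inverse, as in Gautschi [7]. Row $l$ of $V_{\kappa,J}^{-1}$ consists of the coefficients of the Lagrange polynomial $\prod_{j\in J\setminus\{l\}}(z-z_j)/(z_l-z_j)$. Their absolute sum is at most $2^n/\prod_{j\ne l}|z_l-z_j|$.

For $j\ne l$ we have $\omega_j+\omega_l\ge1$. Since $a\le1$,
$$
|z_l-z_j|=\max(z_l,z_j)\big(1-e^{-a|\omega_l^2-\omega_j^2|}\big)\ge\frac a2\max(z_l,z_j)\min(1,|\omega_l-\omega_j|).
$$
If $l>d$, then $|\omega_l-\omega_j|\ge2$ for every other $j\in J$. The product is then at least $(a/2)^ne^{-E_1}$.

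If $l<d$, then $z_l\ge z_d$. At most one $j$ satisfies $|\omega_l-\omega_j|<1$, and that distance equals $2\eta$. The product is then at least $(a/2)^n\eta\, e^{-E_2}$. By (1),
$$
\|V_{\kappa,J}^{-1}\|\le e^{o(\Gamma)}\max\big(e^{E_1},\ \eta^{-1}e^{E_2}\big),
$$
where the second term is absent if $d=0$.

For (a), take $d=r+1$ and $g=0$ and use (9). For (b), take $g=\lceil h(n+1)\rceil$ and $d=n+1-g$ and use (10). If $h=1$, then $d=0$ and no condition on $\eta$ is needed. $\square$

### 3.3 Proof of Proposition 6

Write $s=\sigma^2$. Suppose first that one observes $D$ independent $\mathcal N(0,s)$ variables, where $D/n\to\infty$. Put $\varepsilon=\sqrt{n/D}$, and give $s$ the squared cosine density on $[s_1-\varepsilon,s_1]$. This prior has Fisher information $4\pi^2/\varepsilon^2$. The van Trees inequality [8] bounds the Bayes risk below by the reciprocal of the sum of the prior information and the mean information of the data. Thus every estimator satisfies
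$$
\mathbb E\big[(\hat s/s-1)^2\big]\ge\frac1{s_1^2}\Big(\frac D{2(s_1-\varepsilon)^2}+\frac{4\pi^2D}n\Big)^{-1}=\frac{2-o(1)}D . \tag{12}
$$
For $\xi=0$, the vector $\Sigma^{-1/2}Y$ is such a sample with $D=mn$. This proves the first assertion.

For the second assertion, note that (6) implies $D/n\to\infty$, because $\|V_{\kappa,J}^{-1}\|\ge1/(n+1)$. We use the same prior for $s$. Given $s$, we draw $\xi$ so that only $D$ degrees of freedom remain informative.

*The prior for $\xi$.* For each $\kappa$, let
$$
W_\kappa=\Big\{\Big(\sum_{j\in J_\kappa}c_jz_j^i\Big)_{1\le i\le n}:\ \sum_{j\in J_\kappa}c_j=0\Big\}\subset\mathbb R^n .
$$
This space has dimension $|J_\kappa|-1$. Each $w\in W_\kappa$ has a unique coefficient vector, and its norm is at most $\|V_{\kappa,J_\kappa}^{-1}\|\,|w|$.

Let $\Pi_\kappa$ be the orthogonal projection onto $\Sigma_\kappa^{-1/2}W_\kappa$. Take independent standard normal vectors $Z_\kappa\in\mathbb R^n$, independent of the noise, and put
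$$
w_\kappa=\sqrt{s_1-s}\ \Sigma_\kappa^{1/2}\Pi_\kappa Z_\kappa\in W_\kappa .
$$
Let $c_{\kappa,j}$ be the coefficients of $w_\kappa$, and let $\tilde\omega_{\kappa,j}\in\kappa+2\mathbb Z$ have absolute value $\omega_j$. Define
$$
\xi(x)=\frac1{\sqrt M}\sum_{\kappa\in\mathcal K}\sum_{j\in J_\kappa}c_{\kappa,j}\operatorname{cas}\big(\pi\tilde\omega_{\kappa,j}x/\delta\big).
$$
This function is entire, has period $M\delta$ and vanishes at every site. For $i\ge1$ it satisfies
$$
P_{t_i}\xi(k\delta)=\frac1{\sqrt M}\sum_\kappa w_{\kappa,i}\operatorname{cas}(\pi\kappa k).
$$

The terms for different $\kappa$ are independent, and $|\tilde\omega_{\kappa,j}|\le2n+2$. By (1) and (6), for $|\operatorname{Im}x|\le2$,
$$
\mathbb E\big[|\xi(x)|^2\,\big|\,s\big]\le n^Ce^{Cn/\delta}\,\frac\varepsilon M\sum_\kappa\|V_{\kappa,J_\kappa}^{-1}\|^2\le e^{-c\Gamma}.
$$
The period has length $e^{O(\Gamma)}$. So (8) shows that $\xi\in\Xi$ outside an event of probability $o(1/n)$, uniformly in $s$.

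*The resulting experiment.* Given $s$ and $\xi$, replace the covariance $s\Sigma$ of $Y$ by the corresponding submatrix of $s\Sigma^\circ$. By Lemma 3 and Pinsker's inequality, this changes the law negligibly in total variation. Then reveal the remaining $b$ sites of the periodic model, which can only decrease the Bayes risk.

The observations at time zero vanish. In the cas basis, and after integrating out $\xi$, the other observations are vectors $Y_\kappa$ that are independent given $s$, with
$$
\Sigma_\kappa^{-1/2}Y_\kappa\sim\mathcal N\big(0,\ sI+(s_1-s)\Pi_\kappa\big)=\mathcal N\big(0,\ s_1\Pi_\kappa+s(I-\Pi_\kappa)\big).
$$
This amounts to $D$ independent $\mathcal N(0,s)$ variables, together with independent variables whose law does not involve $s$. Hence (12) holds in this experiment.

Finally, we may restrict attention to estimators with values in $[s_1-\varepsilon,s_1]$. Their loss is $O(\varepsilon^2)=O(n/D)$. The change of covariance and the exceptional event for $\xi$ therefore alter the Bayes risk by $o(1/D)$. Thus $\mathcal R_n\ge(2-o(1))/D$. $\square$

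### 3.4 Proof of Lemma 7

For $\zeta\in L^2(\mathbb R)$, let $S_u\zeta=(P_{u+t_i}\zeta(x_k))_{0\le i\le n,\,k}$. Then $S_uS_u^*=B$. Let $Z$ be an independent copy of $(U_{t_i}(x_k))_{0\le i\le n,\,k}$. For a small $\varepsilon>0$, put
$$
\zeta=\sqrt\varepsilon\,S_u^*B^{-1}Z,\qquad\xi=P_u\zeta .
$$
Then $P_{t_i}\xi(x_k)=\sqrt\varepsilon\,Z_{ik}$ for all $i$ and $k$. Consequently, the observations under $\sigma^2=s_1-\varepsilon$ with this random initial condition have exactly the same law as under $\sigma^2=s_1$ with the initial condition zero.

By Lemma 3, the covariance operator of $\zeta$ has norm at most $\varepsilon n^C/\mu$. Its rank is at most $mn$. We have $|G(u,x+\mathrm iy)|=e^{y^2/(2\vartheta u)}G(u,x)$ and $u\ge c/\sqrt n$. So the $L^1$ and $L^2$ norms of $G(u,\cdot+\mathrm iy)$ are at most $e^{C\sqrt n}$ for $|y|\le2$. The $L^2$ bound controls $\mathbb E[|\xi(x+\mathrm iy)|^2]$, and the $L^1$ bound controls its integral over $x$. For the numbers $v_j$ in (8) we obtain
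$$
v_j\le\bar v:=e^{C\sqrt n}\varepsilon/\mu,\qquad\sum_jv_j\le mn\,\bar v .
$$

Choose $\varepsilon$ such that $\bar v=R^2/(8\log m)$. Then $\varepsilon\to0$, so $s_1-\varepsilon\ge s_0$. The function $v\mapsto v^{-1}e^{-R^2/(2v)}$ increases on $(0,R^2/2]$. Hence the right side of (8) is at most $2mn\,e^{-R^2/(2\bar v)}=2nm^{-3}\le\frac12$.

For any estimator, let $F=\{\hat\sigma^2\ge s_1-\varepsilon/2\}$. The equality of the two laws gives
$$
\mathbb P_{s_1,0}(F^c)+\sup_{\xi\in\Xi}\mathbb P_{s_1-\varepsilon,\xi}(F)\ge\tfrac12 .
$$
One of the two terms is at least $\frac14$. Therefore $\mathcal R_n\ge\varepsilon^2/(16s_1^2)$, which is the assertion. $\square$
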